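# Duality and Exact Rates of Convergence for Auxiliary Function Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact asymptotics of iterative scaling and related auxiliary function algorithms when the Bregman projection lies on the boundary of the domain. For every tame Legendre function with a finite, smooth conjugate, the error, the parameters and the constraint violation are given to within a factor $1+o(1)$ by one concave function, which records the gain from relaxing the constraints. The same law governs gradient descent on every smooth tame convex function whose infimum is finite but not attained. For the von Neumann entropy it reveals a gap: the error is either asymptotic to a multiple of $1/t$, or at least of order $t^{-1/3}$. The worst rate for $m\times m$ matrices is exactly $t^{-1/(2^m-1)}$.

**Keywords:** Bregman distance, auxiliary functions, iterative scaling, rate of convergence, o-minimal structures, von Neumann entropy

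## I. Introduction

Many estimation procedures look for a model that no finite parameter vector describes. A contingency table may force some cells to be empty, part of a training set may be separable, or measurements may be consistent only with singular quantum states. The model sought is then a Bregman projection on the boundary of the domain, and the parameters of any algorithm that approaches it must diverge. Della Pietra, Della Pietra and Lafferty (2001) built a duality theory for this situation. They used it to prove convergence of auxiliary function algorithms, a class that includes iterative scaling (Darroch & Ratcliff, 1972; Della Pietra et al., 1997) and the parallel boosting updates of Collins, Schapire and Singer (2002).

Their argument rests on compactness and gives no rate. It also requires the Bregman distance to be continuous up to the boundary, which for a continuous function on a compact domain forces the domain to be a polytope (Pauwels, 2023). For the von Neumann entropy, the most important nonseparable example, a feasible limit of models in the family need not be the projection at all (Weis & Knauf, 2012).

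In this paper we show that duality determines the speed of these algorithms exactly, without separability or continuity at the boundary. Let $\omega(s)$ be the amount by which the minimum distance falls when the constraints may be violated by $s$, and let $\gamma=\lim_{s\to0}s\omega'(s)/\omega(s)$. Define $\sigma_t$ by
$$-\omega''(\sigma_t)=(2-\gamma)\,t .$$
After $t$ steps, the constraint violation is asymptotic to $\sigma_t$, the norm of the parameters to $\omega'(\sigma_t)$, and the distance from the projection to $\omega(\sigma_t)-\sigma_t\omega'(\sigma_t)$. The parameters and their increments converge to a common direction. The main hypotheses are that the auxiliary function has a nondegenerate limiting curvature, and that the Legendre function is *tame*. Tameness holds for every function built from algebraic operations, exponentials, logarithms and eigenvalues.

Earlier rates on the boundary mostly concern sums of scalar losses.

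- Mukherjee, Rudin and Schapire (2013) and Telgarsky (2012) obtained the order $1/t$ for boosting.
- Soudry et al. (2018), Nacson et al. (2019) and Ji and Telgarsky (2019) described gradient descent for linear classifiers under assumptions on the tail of the loss.
- Closest to our work, Ji, Dudík, Schapire and Telgarsky (2020) proved for linear classifiers with general losses that gradient descent and the regularization path have the same limiting direction whenever either has one.
- Tameness was used to obtain limiting directions by Grandjean (2007) for semialgebraic gradient flows, and by Ji and Telgarsky (2020) for homogeneous networks.

For matrices, iterative scaling was introduced by Zhengfeng Ji (2022). The rates of Gao, Ji and Wei (2024) concern positive definite solutions, and those of Peyré (2026) for Bregman projections involve a bound on the dual variables. We know of no earlier exact rate for a general class of convex functions without minimizers, nor of any rate for matrix iterative scaling at a singular solution.

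Our approach is to measure the value of the objective by the smallest parameter norm that achieves it. The key observation is that a tame convex objective, rescaled in this way, becomes concave up to an integrable error. The rescaled speed of the algorithm is therefore almost monotone, and we can identify its limit.

Section II sets out the assumptions and proves convergence. Section III states and proves the rate theorem. Section IV applies it to separable distances and to density matrices, and Section V summarizes the results.

## II. Bregman Projections and Regular Auxiliary Functions

We first fix notation, then derive the relations that hold without tameness, and finally explain what tameness adds. Standard facts of convex analysis are taken from Rockafellar (1970). We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is bounded above and below by positive constants. The letters $c$ and $C$ denote positive constants that may depend on the problem.

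### A. Notation and Basic Definitions

Let $\phi$ be a closed convex function on $\mathbb R^m$ with domain $\Delta_\phi$ and Bregman distance
$$D_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle .$$
The second argument will always be an interior point. We assume throughout:

**B1.** $\phi$ is of Legendre type.

**B2.** $\phi^*$ is finite and twice continuously differentiable on $\mathbb R^m$.

Fix $q_0\in\operatorname{int}\Delta_\phi$, $p_0\in\Delta_\phi$ and an $m\times n$ feature matrix $F$. The *model* with parameter $\lambda\in\mathbb R^n$, and the *residual* of a point $p$, are
$$q_\lambda=\nabla\phi^*(\nabla\phi(q_0)+F\lambda),\qquad r(p)=F^{\mathsf T}(p_0-p).$$
By B2 the level sets of $D_\phi(\cdot,q_0)$ are compact. This function therefore has a minimizer $q_\star$ subject to $r(p)=0$, and we denote the minimum by $D_\star$. The minimizer is unique if $\phi$ is strictly convex on $\Delta_\phi$. Otherwise we fix any one.

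The *error* of a parameter vector is $E(\lambda)=D_\phi(q_\star,q_\lambda)$. Since $D_\phi(p,\nabla\phi^*(\theta))=\phi(p)+\phi^*(\theta)-\langle p,\theta\rangle$, the function $E$ is convex and $C^2$, with $\nabla E(\lambda)=-r(q_\lambda)$. The same identity gives
$$D_\phi(p,q_\lambda)=E(\lambda)+D_\phi(p,q_0)-D_\star+\langle\lambda,r(p)\rangle,\qquad p\in\Delta_\phi. \tag{2.1}$$
In particular, $E$ differs by a constant from the usual objective $D_\phi(p_0,q_\lambda)$. Put $\Lambda=\{\lambda: E(\lambda)\le E(0)\}$.

**Definition 2.1.** *Let $W$ be a positive definite matrix. A function $\mathcal A(q_\lambda,\delta)$, defined for $\lambda\in\Lambda$ and $\delta\in\mathbb R^n$, is a regular auxiliary function with curvature $W$ if*

1. *$\mathcal A(q_\lambda,\cdot)$ is concave and $C^2$, vanishes at $0$, and attains its maximum;*
2. *$E(\lambda)-E(\lambda+\delta)\ge\mathcal A(q_\lambda,\delta)$;*
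3. *$\|\nabla_\delta^2\mathcal A(q_\lambda,\delta)+W\|\le C(|\delta|+|r(q_\lambda)|)$ for all $\lambda\in\Lambda$ and $|\delta|\le c$.*

*Its update sequence is given by $\lambda_0=0$ and $\lambda_{t+1}=\lambda_t+\delta_t$, where $\delta_t$ maximizes $\mathcal A(q_{\lambda_t},\cdot)$. We write $q^{(t)}=q_{\lambda_t}$, $r_t=r(q^{(t)})$ and $E_t=E(\lambda_t)$.*

Section IV verifies these conditions for iterative scaling. Parameters are measured in the norm $|\lambda|_W=\langle\lambda,W\lambda\rangle^{1/2}$, and residuals in the dual norm.

**Definition 2.2.** *The sensitivity function and the radius function of the problem are*
$$\omega(s)=D_\star-\min\{D_\phi(p,q_0): |r(p)|_{W^{-1}}\le s\},\qquad R(\varepsilon)=\inf\{|\lambda|_W: E(\lambda)\le\varepsilon\}.$$

The function $\omega$ is concave, nondecreasing and bounded. By compactness and lower semicontinuity, $\omega(s)\to0$ as $s\to0$.

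Replacing $F$ by $FW^{-1/2}$ and $\lambda$ by $W^{1/2}\lambda$ makes $W=I$. We use this normalization for the rest of this section and in the proofs of Section III.

### B. Basic Relations

Let $u(a)$ minimize $E$ over the ball $|\lambda|\le a$, and put $M(a)=E(u(a))$. The curve $u$ is the *regularization path*.

**Proposition 2.3.** *For $a>0$,*
$$M(a)=\max_{s\ge0}\,(\omega(s)-as). \tag{2.2}$$
*The maximum is attained at $s=|r(q_{u(a)})|$, and $q_{u(a)}$ attains the minimum defining $\omega$ at this $s$. Moreover, $\inf E=0$.*

*Proof.* Write $u=u(a)$ and $s_a=|r(q_u)|$. The left side of (2.1) is nonnegative, so $E(u)\ge\omega(s)-as$ for every $s$. Optimality on the ball gives $\langle u,r(q_u)\rangle=as_a$. Taking $p=q_u$ in (2.1), we get
$$E(u)=D_\star-D_\phi(q_u,q_0)-as_a\le\omega(s_a)-as_a .$$
This proves the first assertions. Since $\omega$ is bounded and $\omega(0+)=0$, the right side of (2.2) tends to zero as $a\to\infty$. □

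The following inequality lets us absorb the difference between an update and a gradient step.

**Lemma 2.4.** *If $B$ is symmetric, $0\preceq B\preceq\frac32I$ and $z=B(x-y)$, then*
$$|x-z|^2\le|x|^2-\tfrac16|z|^2+6|y|^2 .$$

*Proof.* We have $|z|^2\le\frac32\langle z,x-y\rangle$, so $|x-z|^2\le|x|^2-\frac13|z|^2+2|z||y|$. Now use $2|z||y|\le\frac16|z|^2+6|y|^2$. □

**Proposition 2.5.** *The update sequence of a regular auxiliary function has these properties.*

1. *$\sum_t|r_t|^2<\infty$ and $\delta_t=r_t+O(|r_t|^2)$.*
2. *$E_t-E_{t+1}\ge(\frac12-o(1))|r_t|^2$.*
3. *$\nabla^2E\preceq(1+o(1))I$ on the segment $[\lambda_t,\lambda_{t+1}]$.*
4. *$E_t\to0$. The sequence $q^{(t)}$ is bounded, and each of its limit points minimizes $D_\phi(\cdot,q_0)$ subject to $r=0$.*

*Proof.* Fix $\lambda\in\Lambda$ and write $r=r(q_\lambda)$. Condition 2 of Definition 2.1 is an equality at $\delta=0$. Comparing derivatives there gives
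$$\nabla_\delta\mathcal A(q_\lambda,0)=r,\qquad \nabla^2E(\lambda)\preceq(1+C|r|)I. \tag{2.3}$$
A step of small fixed length $h$ in the direction of $r$ shows that $E(0)\ge h|r|-C(1+|r|)h^2$. Hence $r$ is bounded on $\Lambda$. A step equal to a small multiple of $r$ then shows that $\max\mathcal A\ge c|r|^2$. Thus $E_t$ is nonincreasing and $\sum|r_t|^2<\infty$.

For small $\delta$ we have $\nabla_\delta\mathcal A=r-\delta+O(|\delta|^2+|\delta||r|)$. When $r$ is small, concavity places every maximizer in the ball $|\delta|\le2|r|$. Statements 1 and 2 follow. The segment $[\lambda_t,\lambda_{t+1}]$ lies in $\Lambda$, where $\nabla^2E$ is bounded. The residual therefore tends to zero uniformly on these segments, and (2.3) gives statement 3.

Apply Lemma 2.4 with $B$ the average of $\nabla^2E$ over the segment, $x=r_t$ and $y=r_t-\delta_t$. For large $t$ this gives
$$|r_{t+1}|^2\le|r_t|^2(1+C|r_t|^2).$$
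Consequently $t|r_t|^2\le C\sum_{k\ge t/2}|r_k|^2\to0$. It follows that $|\lambda_t|=o(\sqrt t)$ and $\langle\lambda_t,r_t\rangle\to0$.

For each fixed $\lambda$, convexity gives $E_t\le E(\lambda)+\langle r_t,\lambda-\lambda_t\rangle$. Hence $E_t\to\inf E=0$. Finally, (2.1) with $p=q^{(t)}$ gives $D_\phi(q^{(t)},q_0)\to D_\star$. The remaining claims follow from compactness and lower semicontinuity. □

The argument for $E_t\to0$ is of a familiar kind; compare Zhang and Yu (2005) and Dudík, Schapire and Telgarsky (2022).

### C. Tameness

Fix an o-minimal structure on the real field, and call a set or function *tame* if it is definable in that structure. The main example is the structure generated by polynomials and the exponential function (Wilkie, 1996). Our last assumption is:

**B3.** $\phi$ is tame.

We use three standard facts (van den Dries & Miller, 1996).

- Anything defined from tame objects by a first-order formula is tame. This includes conjugates, derivatives, inverses and partial minima.
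- Near an endpoint of its interval of definition, a tame function of one variable is monotone and of class $C^k$, for any given $k$.
- A tame family of nonempty sets admits a tame selection.

The second fact shows that a bounded tame function has an integrable derivative near infinity. It also shows that ratios of tame functions have limits in $[-\infty,\infty]$, so that l'Hôpital's rule can be used in both directions. In particular, if $x(a)$ is a tame curve and $x(a)/a$ is bounded, then $x(a)/a$ and $x'(a)$ have the same limit as $a\to\infty$.

For a positive tame function $g$ on an interval $(0,s_0)$, put
$$\operatorname{ind}g=\lim_{s\to0}\frac{sg'(s)}{g(s)}.$$
If $g$ tends to $0$ or to $\infty$, l'Hôpital's rule gives
$$\operatorname{ind}|g'|=\operatorname{ind}g-1. \tag{2.4}$$
(In the first case $sg'(s)\to0$, since any other limit would make $g$ unbounded.) If the index is finite, then $s\sim\tilde s$ implies $g(s)\sim g(\tilde s)$ as $s,\tilde s\to0$. If it is also nonzero, the converse holds.

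Suppose now that $q_\star$ lies on the boundary of $\Delta_\phi$. Then $E>0$ everywhere, so $E$ has no minimizer and its gradient never vanishes. The point $u(a)$ is therefore unique and has norm $a$. It is the point of $\{E\le M(a)\}$ nearest the origin. The function $M$ is convex and decreases strictly to zero. Its inverse is $R$, which is convex and tends to infinity at $0$. For small $\varepsilon$ define
$$\tau(\varepsilon)=-1/R'(\varepsilon)=-M'(R(\varepsilon)).$$
This function is positive and nondecreasing, and $\tau(0+)=0$.

**Proposition 2.6.** *Assume B1–B3, and let $q_\star$ lie on the boundary. For small $\varepsilon$ and $s=\tau(\varepsilon)$,*
$$R(\varepsilon)=\omega'(s),\qquad \varepsilon=\omega(s)-s\omega'(s). \tag{2.5}$$
*Moreover, $(\tau^2)'(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Put $a=R(\varepsilon)$. If $s$ attains the maximum in (2.2), then $-s$ is a subgradient of $M$ at $a$. Thus $s=\tau(\varepsilon)$, and stationarity in $s$ gives (2.5). The derivative $(\tau^2)'$ has a limit in $[0,\infty]$. If that limit were not zero, we would have $\tau(\varepsilon)\ge c\sqrt\varepsilon$, and $R$ would be bounded. □

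## III. The Rate Theorem

We can now state the main result. It expresses the behavior of the algorithm through the two functions of Definition 2.2, which depend on the algorithm only through $W$.

**Proposition 3.1.** *Let $\phi$ satisfy B1–B3, and suppose that $q_\star$ lies on the boundary of $\Delta_\phi$. Consider the update sequence of any regular auxiliary function with curvature $W$. Let $\gamma=\operatorname{ind}\omega\in[0,1]$, and for large $t$ let $\sigma_t$ be the unique solution near zero of*
$$-\omega''(\sigma_t)=(2-\gamma)\,t .$$
*Then there is a vector $v$ with $|v|_W=1$ such that, as $t\to\infty$,*

1. $\displaystyle t\sim\int_{E_t}^{E(0)}R'(\varepsilon)^2\,d\varepsilon$;
2. $D_\phi(q_\star,q^{(t)})\sim\omega(\sigma_t)-\sigma_t\omega'(\sigma_t)=t^{-\gamma/(2-\gamma)+o(1)}$;
3. $\lambda_t/\omega'(\sigma_t)\to v$;
4. $r_t/\sigma_t\to Wv$.

*The vector $v$ is the limiting direction of the regularization path for the norm $|\cdot|_W$.*

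Take $W=I$. By tameness, $v=\lim u(a)/a$ exists and $u'(a)\to v$. The proof concerns the rescaled objective
$$\rho(\lambda)=R(E(\lambda)),$$
which is the smallest norm of a parameter vector as good as $\lambda$. It is $C^2$ wherever it is large. Write
$$\rho_t=\rho(\lambda_t),\qquad \tau_t=\tau(E_t),\qquad G_t=\nabla\rho(\lambda_t)=r_t/\tau_t .$$
By Proposition 2.5, $\rho_t$ increases to infinity.

We need three lemmas. The first shows that the parameters follow the regularization path. The second shows that $\rho$ is almost concave. The third combines these facts to find the limit of $G_t$.

**Lemma 3.2.** *$\lambda_t/\rho_t\to v$.*

*Proof.* We compare points on the same level set, as in the sweeping process of Moreau (1977). Let $N(x)=(1+|x|^2)^{1/2}$, which is 1-Lipschitz. Since $E(u(\rho_t))=E_t$, convexity gives $\langle r_t,\lambda_t-u(\rho_t)\rangle\le0$. Hence
$$|\lambda_t+r_t-u(\rho_t)|^2\le|\lambda_t-u(\rho_t)|^2+|r_t|^2 .$$
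Because $\delta_t=r_t+O(|r_t|^2)$, it follows that
$$N(\lambda_{t+1}-u(\rho_t))\le N(\lambda_t-u(\rho_t))+C|r_t|^2. \tag{3.1}$$

For $a\in[\rho_t,\rho_{t+1}]$, the point $\lambda_{t+1}$ belongs to the convex set $\{E\le M(a)\}$, whose point nearest the origin is $u(a)$. Thus $\langle\lambda_{t+1}-u(a),u(a)\rangle\ge0$, and
$$\frac{d}{da}N(\lambda_{t+1}-u(a))\le\Big|u'(a)-\frac{u(a)}a\Big| . \tag{3.2}$$
The right side tends to zero as $a\to\infty$. Integrate (3.2), add (3.1), and sum over $t$. Since $\sum|r_t|^2<\infty$, we obtain $|\lambda_t-u(\rho_t)|=o(\rho_t)$. □

For large $a$, consider the compact set
$$\Omega_a=\{\lambda:\ \rho(\lambda)=a,\ \ |\lambda|\le2a,\ \ |\nabla\rho(\lambda)|\le7\}.$$
It contains $u(a)$. Indeed, $\nabla\rho(u(a))$ is a multiple of $u(a)$, and differentiating $\rho(u(a))=|u(a)|=a$ shows that it equals $u(a)/a$.

**Lemma 3.3.** *As $a\to\infty$, $\langle\nabla\rho(\lambda),\lambda/a\rangle\to1$ uniformly for $\lambda\in\Omega_a$. Moreover, there is a nonincreasing function $h\ge0$, integrable near infinity, such that $\nabla^2\rho\preceq h(a)I$ on $\Omega_a$ for all large $a$.*

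*Proof.* We examine a tame curve of worst points, a device used by Kurdyka (1998). Let $x(a)\in\Omega_a$ be any tame selection, and put $G(a)=\nabla\rho(x(a))$. The curves $x(a)/a$ and $x'(a)$ have a common finite limit. The curve $G$ is bounded and tame, so $|G'|$ is integrable. Differentiation gives
$$\langle G,x'\rangle=1,\qquad \nabla^2\rho(x)\,x'=G'. \tag{3.3}$$
In particular $\langle G,x/a\rangle\to1$. Choosing $x(a)$ to maximize $|\langle\nabla\rho(\lambda),\lambda/a\rangle-1|$ over $\Omega_a$ proves the first claim.

For the second, note that
$$\nabla^2\rho=-\frac{\nabla^2E}{\tau(E)}+R''(E)\,\nabla E\,\nabla E^{\mathsf T}. \tag{3.4}$$
Thus $\nabla^2\rho(x)$ is negative semidefinite on the hyperplane orthogonal to $G$. Write a unit vector as $\xi=\kappa x'+\zeta$, with $\kappa=\langle G,\xi\rangle$. Then $\zeta$ is orthogonal to $G$ by (3.3), and both $\kappa$ and $\zeta$ are bounded. Therefore
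$$\langle\xi,\nabla^2\rho(x)\xi\rangle=\kappa^2\langle x',G'\rangle+2\kappa\langle\zeta,G'\rangle+\langle\zeta,\nabla^2\rho(x)\zeta\rangle\le C|G'(a)| .$$

Let $h(a)$ be the maximum over $\Omega_a$ of the positive part of the largest eigenvalue of $\nabla^2\rho$, and choose $x(a)$ to attain it. Then $h\le C|G'|$, so $h$ is integrable. Being tame, it is eventually nonincreasing. □

**Lemma 3.4.** *$G_t\to v$, $\tau_{t+1}\sim\tau_t$, and $E_t-E_{t+1}\sim\tau_t^2$.*

*Proof.* Throughout, $t$ is large. By Lemmas 3.2 and 3.3,
$$\langle G_t,v\rangle=1+o(1)\quad\text{whenever }|G_t|\le7. \tag{3.5}$$
Hence $|G_t|\ge1-o(1)$ in all cases. Convexity of $R$ and Proposition 2.5 give
$$\rho_{t+1}-\rho_t\ \ge\ \frac{E_t-E_{t+1}}{\tau_t}\ \ge\ \big(\tfrac12-o(1)\big)|G_t||\delta_t|\ \ge\ \frac{\tau_t}3. \tag{3.6}$$
If $|G_t|\ge\frac52$ for all large $t$, summation would give $\rho_t\ge\frac65|\lambda_t|-O(1)$, contrary to Lemma 3.2. So $|G_t|<\frac52$ for arbitrarily large $t$.

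We next show that $|G_t|$ can hardly increase. Suppose $|G_t|\le3$, and let $\lambda\in[\lambda_t,\lambda_{t+1}]$. By convexity,
$$0\le E_t-E(\lambda)\le|r_t||\delta_t|\le10\tau_t^2 .$$
Since $(\tau^2)'\to0$, it follows that
$$\tau(E(\lambda))=(1+o(1))\tau_t. \tag{3.7}$$
Proposition 2.5 gives $|\nabla E(\lambda)|\le(2+o(1))|r_t|$, so $|\nabla\rho(\lambda)|\le7$. Consequently $\rho_t\le\rho(\lambda)\le\rho_t+1$, and $\lambda\in\Omega_{\rho(\lambda)}$ by Lemma 3.2.

Let $B$ be the average of $-\tau_t\nabla^2\rho$ over the segment. Lemma 3.3 bounds $B$ from below. Formulas (3.4) and (3.7), together with $R''\ge0$ and Proposition 2.5(3), bound it from above. The result is
$$-\tau_th(\rho_t)I\preceq B\preceq\tfrac32I .$$
We have $G_{t+1}=G_t-B\delta_t/\tau_t$, and $\delta_t/\tau_t=G_t-y_t$ with $|y_t|=O(|r_t|)$. Let $B_+$ be the positive part of $B$, and put $z_t=B_+(G_t-y_t)$. Then
$$G_{t+1}=G_t-z_t+O(\tau_th(\rho_t)), \tag{3.8}$$
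and Lemma 2.4 yields
$$|G_{t+1}|^2\le|G_t|^2-\tfrac16|z_t|^2+C\big(|r_t|^2+\tau_th(\rho_t)\big). \tag{3.9}$$
By (3.6) and the bound $\rho_{t+1}\le\rho_t+1$,
$$\tau_th(\rho_t)\le3\int_{\rho_t}^{\rho_{t+1}}h(a-1)\,da .$$
The last term of (3.9) is thus bounded by the $t$-th term of a fixed convergent series.

Start at a late time with $|G_t|<\frac52$. By induction, $|G_t|\le3$ and (3.7)–(3.9) hold at all later times. It follows from (3.9) that $|G_t|$ converges and that $z_t\to0$. By (3.7) and (3.8), $\tau_{t+1}\sim\tau_t$ and $r_{t+1}=r_t+o(|r_t|)$. The convexity bounds
$$\langle r_{t+1},\delta_t\rangle\le E_t-E_{t+1}\le\langle r_t,\delta_t\rangle$$
now give $E_t-E_{t+1}\sim|r_t|^2$.

We may therefore replace $\frac12$ by $1$ in (3.6). Summing as before gives $\lim|G_t|\le1$. With (3.5), this forces $G_t\to v$. In particular $|r_t|\sim\tau_t$, which proves the last assertion. □

*Proof of Proposition 3.1.* Put $T(\varepsilon)=\int_\varepsilon^{E(0)}(R')^2$. Since $\tau$ is monotone, Lemma 3.4 gives $T(E_{t+1})-T(E_t)\to1$. This proves statement 1.

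As $s\to0$ we have $\omega\to0$ and, by (2.5), $\omega'\to\infty$. By (2.4), the functions $\omega'$ and $-\omega''$ have indices $\gamma-1$ and $\gamma-2$. In particular $\sigma_t$ is well defined. The function $\varepsilon(s)=\omega(s)-s\omega'(s)$ tends to zero and has derivative $-s\omega''(s)$, so its index is $\gamma$. By (2.5),
$$\frac{d}{ds}T(\varepsilon(s))=\frac{\omega''(s)}s ,$$
and l'Hôpital's rule gives $T(\varepsilon(s))\sim-\omega''(s)/(2-\gamma)$.

Statement 1 now reads $\omega''(\tau_t)\sim\omega''(\sigma_t)$. Since $\gamma-2\ne0$, we conclude that $\tau_t\sim\sigma_t$. Hence $E_t=\varepsilon(\tau_t)\sim\varepsilon(\sigma_t)$, and the indices give the power of $t$ in statement 2. Likewise $\rho_t=\omega'(\tau_t)\sim\omega'(\sigma_t)$. Statements 3 and 4 follow from Lemmas 3.2 and 3.4. □

Changing $W$ changes $\omega$ by a bounded factor, by concavity and the equivalence of norms. By tameness this factor has a limit. The errors of any two regular auxiliary functions for the same problem are therefore asymptotically proportional. A better choice of auxiliary function within this class improves only the constant.

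The proofs of $E_t\to0$, of the three lemmas and of statement 1 used only that $E$ is tame, convex and $C^2$, with unattained infimum zero. Taking $\mathcal A=-\langle\nabla E,\delta\rangle-|\delta|^2/2\eta$ gives the following consequence.

**Corollary 3.5.** *Let $f$ be a tame convex $C^2$ function on $\mathbb R^n$ with $\nabla^2f\preceq I/\eta$, whose infimum $f_\star$ is finite and not attained. Let $x_{t+1}=x_t-\eta\nabla f(x_t)$, and let $R(\varepsilon)$ be the Euclidean distance from $x_0$ to $\{f\le f_\star+\varepsilon\}$. Then*
$$\eta t\sim\int_{f(x_t)-f_\star}^{f(x_0)-f_\star}R'(\varepsilon)^2\,d\varepsilon,\qquad |x_t|\sim R(f(x_t)-f_\star).$$
*The vectors $x_t/|x_t|$ and $-\nabla f(x_t)/|\nabla f(x_t)|$ converge to the same limit.*

## IV. Iterative Scaling

To apply the rate theorem, one checks that the auxiliary function is regular and then estimates $\omega$ or $R$. An estimate up to constants already gives an asymptotic equivalence, because a ratio of tame functions converges. We carry this out in two settings.

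### A. Separable Distances

Let $\phi(p)=\sum_i\phi_i(p_i)$, put $\psi_i=\phi_i^*$, and choose positive numbers $N_i\ge\sum_j|F_{ij}|$. With $\theta_i=\phi_i'(q_i)$ and $s_{ij}=\operatorname{sign}F_{ij}$, the auxiliary function of Della Pietra et al. (2001, Proposition 4.4) is
$$\mathcal A(q,\delta)=\langle p_0,F\delta\rangle-\sum_{i,j}\frac{|F_{ij}|}{N_i}\big(\psi_i(\theta_i+s_{ij}N_i\delta_j)-\psi_i(\theta_i)\big). \tag{4.1}$$
Define the variance functions $V_i$ by $\psi_i''=V_i\circ\psi_i'$.

**Proposition 4.1.** *Assume B1–B3, and suppose that each $V_i$ extends to a locally Lipschitz function on the closure of $\Delta_{\phi_i}$. Suppose also that the numbers*
$$W_{jj}=\sum_iN_i|F_{ij}|\,V_i(q_{\star i})$$
*are positive. Then (4.1) is regular, with this diagonal curvature. If $q_\star$ lies on the boundary, then as $s\to0$,*
$$\omega(s)\asymp J(s):=\phi(q_\star)-\phi\big(q_\star+s(q_0-q_\star)\big).$$

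*Proof.* We first show that
$$|q_\lambda-q_\star|\le C|r(q_\lambda)|, \tag{4.2}$$
using the sign argument of Stewart (1989). The vector $z=q_\lambda-q_{\lambda'}$ has the same sign pattern as $w=F(\lambda-\lambda')$. A vector in the closure of this sign class that is annihilated by $F^{\mathsf T}$ is orthogonal to $w$, and so must vanish. There are finitely many sign classes, so compactness gives $|z|\le C|F^{\mathsf T}z|$. Take $\lambda'=u(a)$ and let $a\to\infty$. Then $q_{\lambda'}\to q_\star$ by Proposition 2.3, and (4.2) follows.

Concavity of (4.1) is clear, and condition 2 of Definition 2.1 is Jensen's inequality. The Hessian of $\mathcal A$ is diagonal, with entries
$$-\sum_iN_i|F_{ij}|\,V_i\big(\psi_i'(\theta_i+s_{ij}N_i\delta_j)\big).$$
The models $q_\lambda$ with $\lambda\in\Lambda$ are bounded, because each $D_{\phi_i}(q_{\star i},\cdot)$ is coercive. The function $y=\psi_i'$ solves $y'=V_i(y)$, so the argument of $V_i$ above is $q_i+O(|\delta_j|)$ for small $\delta_j$. Condition 3 now follows from (4.2).

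The same differential equation shows that $V_i$ vanishes at finite endpoints of the domain. Thus for each $j$, some $i$ with $F_{ij}\ne0$ has $q_{\star i}$ in the interior. The derivative
$$\partial_j\mathcal A=\sum_iF_{ij}\big(q_{\star i}-\psi_i'(\theta_i+s_{ij}N_i\delta_j)\big)$$
therefore changes sign, and the maximum is attained.

Finally, $J$ is concave with $J(0)=0$, and $J(s)/s\to\infty$ because $\phi$ is essentially smooth. The point $q_\star+cs(q_0-q_\star)$ shows that $\omega(s)\ge cJ(s)-O(s)$. Conversely, for small $s$, Propositions 2.3 and 2.6 and (4.2) show that the minimum defining $\omega(s)$ is attained within $O(s)$ of $q_\star$. Interior coordinates and linear terms contribute $O(s)$ to $\omega(s)$. In a boundary coordinate, $\phi_i$ initially decreases as one moves inward. Its contribution is therefore at most $J_i(Cs)\le CJ_i(s)$, where $J_i$ is the corresponding summand of $J$. Hence $\omega(s)\le CJ(s)+O(s)$. □

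For the exponential and logistic losses, $J(s)\asymp s\log(1/s)$ and $E_t\sim C/t$. For $\phi_i(p)=-\sqrt{1-p^2}$, we have $J(s)\asymp\sqrt s$ and $E_t\sim Ct^{-1/3}$. In the separable case, then, the order of convergence depends only on how steep $\phi$ is at $q_\star$.

### B. Density Matrices

Now take the space of $m\times m$ Hermitian matrices, with
$$\phi(X)=\operatorname{tr}(X\log X-X)\quad(X\succeq0),\qquad \phi^*(H)=\operatorname{tr}e^H .$$
The function $\phi$ is strictly convex. It satisfies B1–B3, since eigenvalues are semialgebraic functions of a matrix. The features are Hermitian matrices $F_j$, and
$$F\lambda=\sum_j\lambda_jF_j,\qquad H(\lambda)=\log q_0+F\lambda,\qquad q_\lambda=e^{H(\lambda)}.$$

Suppose that $F_j\succeq0$, $\sum_jF_j\preceq I$ and $b_j=\operatorname{tr}F_jp_0>0$. *Quantum iterative scaling* (Ji, 2022) makes the update $\delta_j=\log(b_j/\operatorname{tr}F_jq)$, which maximizes
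$$\mathcal A(q,\delta)=\sum_j\big(b_j\delta_j-(e^{\delta_j}-1)\operatorname{tr}F_jq\big).$$
Operator concavity of the logarithm gives $F\delta\preceq\log\big(I+\sum_j(e^{\delta_j}-1)F_j\big)$. Monotonicity of $\operatorname{tr}\exp$ and the Golden–Thompson inequality then give condition 2 of Definition 2.1. The Hessian of $\mathcal A$ is $-\operatorname{diag}((b_j-r_j(q))e^{\delta_j})$. So $\mathcal A$ is regular, with $W=\operatorname{diag}(b_j)$.

Let $q_\star$ have rank $k$, with $0<k<m$. Let $P$ be the projection onto its range, and let $K$ equal $\log q_\star$ on this range and zero on $\ker P$.

**Definition 4.2.** *The problem splits if*

1. *$H(\bar\lambda)P=K$ for some $\bar\lambda$, and*
2. *there is a vector $w$ such that $(Fw)P=0$ and $Fw$ is negative definite on $\ker P$.*

*Its margin $\mu$ is then the maximum, over such $w$ with $|w|_W=1$, of the least eigenvalue of $-Fw$ on $\ker P$.*

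Problems with diagonal data always split, by Lagrange multipliers on the support of $q_\star$ and Farkas' lemma.

We also need the *singularity degree* (Sturm, 2000). Because $x\log x$ has infinite slope at zero, the range of $q_\star$ contains the range of every feasible matrix. Facial reduction (Borwein & Wolkowicz, 1981) then provides projections $I=P_0,P_1,\dots,P_d=P$ with strictly decreasing ranges, and matrices $Z_1,\dots,Z_d$ in the span of the features, such that

- $\operatorname{tr}Z_ip_0=0$, and
- the compression of $Z_i$ to the range of $P_{i-1}$ is positive semidefinite, with kernel the range of $P_i$.

The singularity degree is the least possible $d$. It satisfies $1\le d\le m-1$.

**Proposition 4.3.** *Let $q_\star$ be singular and nonzero. For quantum iterative scaling, and for any other regular auxiliary function, the following statements hold.*

1. *If the problem splits, then $E_t\sim1/(\mu^2t)$.*
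2. *Otherwise $E_t\sim Ct^{-\alpha}(\log t)^\beta$ for some rational numbers $\alpha$ and $\beta$, and for large $t$,*
$$c\,t^{-1/3}\le E_t\le C\,t^{-1/(2^{d+1}-1)} .$$
3. *For every $m\ge2$ there is a problem with $m$ features, to which quantum iterative scaling applies, such that $E_t\sim Ct^{-1/(2^m-1)}$.*

The proof uses three estimates, none of which involves the iteration. Write $L=\log(1/\varepsilon)$.

**Lemma 4.4.** *There are rational numbers $\nu$ and $\nu'$ such that $R(\varepsilon)\sim c\,\varepsilon^{-\nu}L^{\nu'}$.*

*Proof.* Let $H(\lambda)$ have eigenvalues $\theta_1\ge\dots\ge\theta_m$ and orthonormal eigenvectors $y_j$. Let $q_\star$ have positive eigenvalues $e^{\kappa_i}$ and orthonormal eigenvectors $x_i$, for $1\le i\le k$. Put $\pi_{ij}=|\langle x_i,y_j\rangle|^2$ and $\bar\pi_j=1-\sum_i\pi_{ij}$. Expanding the traces gives
$$E(\lambda)=\sum_{i,j}\pi_{ij}\,e^{\kappa_i}\big(e^{\theta_j-\kappa_i}-1-(\theta_j-\kappa_i)\big)+\sum_j\bar\pi_je^{\theta_j}. \tag{4.3}$$
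Let $\chi(x)=x^2/(1+|x|)$, and define the semialgebraic function
$$\Phi(\lambda)=\sum_{i,j}\pi_{ij}\,\chi(\theta_j-\kappa_i)=\sum_i\langle x_i,\chi(H(\lambda)-\kappa_iI)x_i\rangle .$$
Since $e^x-1-x\ge c\chi(x)$ and $\sum_{j\le k+1}\bar\pi_j\ge1$, we have
$$E\ge c\,\Phi,\qquad E\ge e^{\theta_{k+1}}. \tag{4.4}$$

Conversely, suppose that $\Phi$ and $e^{\theta_{k+1}}$ are both small. Then $\theta_j-\kappa_i\le-1$ for $j>k$, so
$$\sum_{j\le k}\bar\pi_j=\sum_{j>k}\sum_i\pi_{ij}\le2\Phi .$$
For $j\le k$ this gives $\sum_i\pi_{ij}\ge\frac12$, and hence $\min_i\chi(\theta_j-\kappa_i)\le2\Phi$. All the $\theta_j$ are therefore bounded above, and (4.3) yields $E\le C\max(\Phi,e^{\theta_{k+1}})$.

Treating $\varepsilon$ and $\ell$ as independent variables, define the semialgebraic function
$$S(\varepsilon,\ell)=\inf\{|\lambda|_W:\ \Phi(\lambda)\le\varepsilon,\ \theta_{k+1}\le-\ell\},$$
and put $\tilde R(\varepsilon)=S(\varepsilon,L)$. We have shown that $\tilde R(C\varepsilon)\le R(\varepsilon)\le\tilde R(\varepsilon/C)$ for small $\varepsilon$.

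Wherever it is finite, $S$ satisfies a nontrivial polynomial equation $\sum_iQ_i(\varepsilon,\ell)S^i=0$. Each nonzero $Q_i(\varepsilon,L)$ is asymptotic to a monomial in $\varepsilon$ and $L$. The nonzero terms $Q_i(\varepsilon,L)\tilde R^i$ are tame and sum to zero, so two of them have a ratio with a finite nonzero limit. Thus $\tilde R$ has the asserted form. The tame ratio $R/\tilde R$ is then bounded above and below, and so converges to a positive limit. □

**Lemma 4.5.** *If the problem splits, then $R(\varepsilon)=L/\mu+O(1)$. Otherwise $R(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$.*

*Proof.* If the problem splits and $w$ attains the margin, then $E(\bar\lambda+aw)\le Ce^{-\mu a}$ for $a\ge0$. Hence $R(\varepsilon)\le L/\mu+O(1)$, and in particular $\varepsilon R(\varepsilon)\to0$.

The tame function $\varepsilon R(\varepsilon)$ always has a limit. It remains to show that if this limit is zero, then the problem splits and $R(\varepsilon)\ge L/\mu-O(1)$. Let $\lambda$ attain $R(\varepsilon)$. By (4.4), in the Frobenius norm,
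$$\|H(\lambda)P-K\|^2=\sum_{i,j}\pi_{ij}(\theta_j-\kappa_i)^2\le C(1+|\lambda|)\Phi(\lambda)\le C\varepsilon R(\varepsilon)\to0 .$$
The map $\lambda\mapsto H(\lambda)P$ is affine, so its image is closed. Hence the equation $H(\bar\lambda)P=K$ has a solution, which we fix. It also has a solution $\lambda'$ with $|\lambda'-\lambda|\to0$.

The matrix $H(\lambda')$ is block diagonal. By (4.4), its $(k+1)$-st eigenvalue is at most $-L+o(1)$. The block $K$ supplies $k$ larger eigenvalues, so $H(\lambda')\preceq(-L+o(1))I$ on $\ker P$. Thus $w=\lambda'-\bar\lambda$ satisfies $(Fw)P=0$, and $Fw\preceq(-L+O(1))I$ on $\ker P$. The problem therefore splits, and $\mu|w|_W\ge L-O(1)$. Since $|w|_W=R(\varepsilon)+O(1)$, the proof is complete. □

**Lemma 4.6.** *$\omega(s)=O(s^{2^{-d}})$.*

*Proof.* We follow the induction of Sturm (2000), and then estimate the entropy. Let $X$ attain the minimum defining $\omega(s)$, so that $X\to q_\star$ as $s\to0$. Put $X_i=P_iXP_i$. We claim that for $1\le i\le d$,
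$$\operatorname{tr}(X-X_i)=O(s^{2^{1-i}}),\qquad \|X-X_i\|=O(s^{2^{-i}}). \tag{4.5}$$
We have $X_0=X$ and $\operatorname{tr}Z_iX=O(s)$, so inductively
$$c\operatorname{tr}(X_{i-1}-X_i)\le\operatorname{tr}Z_iX_{i-1}=O(s+\|X-X_{i-1}\|)=O(s^{2^{1-i}}).$$
Because $X_{i-1}$ is bounded and positive semidefinite, its off-diagonal block is at most of the order of the square root of this quantity. This proves (4.5).

Put $\xi=s^{2^{-d}}$. The $k$ largest eigenvalues of $X$ are bounded away from zero, and differ from those of $X_d$ by $O(\xi)$. The other eigenvalues sum to at most $\operatorname{tr}(X-X_d)=O(\xi^2)$, and so contribute $O(\xi^2\log(1/\xi))$ to $\phi(X)$. Therefore $D_\phi(X,q_0)=D_\phi(X_d,q_0)+O(\xi)$.

Among matrices supported on the range of $P$, the minimizer $q_\star$ is an interior point, and so has a Lagrange multiplier. This gives $D_\phi(X_d,q_0)\ge D_\star-C|r(X_d)|\ge D_\star-O(\xi)$. □

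*Proof of Proposition 4.3.* If the problem splits, Lemma 4.5 and l'Hôpital's rule give $R'(\varepsilon)\sim-1/(\mu\varepsilon)$. Proposition 3.1(1) then gives $t\sim1/(\mu^2E_t)$.

Otherwise $\nu\ge1$ in Lemma 4.4, and $R'\sim-\nu R/\varepsilon$. Proposition 3.1(1) becomes
$$t\sim\frac{\nu^2}{2\nu+1}\,\frac{R(E_t)^2}{E_t}. \tag{4.6}$$
Inverting this relation gives the asserted form, with $\alpha=1/(2\nu+1)$ and $\beta=2\nu'\alpha$. Lemma 4.6 and (2.2) give $M(a)\le Ca^{-1/(2^d-1)}$. Together with Lemma 4.5, this yields
$$c\,\varepsilon^{-1}\le R(\varepsilon)\le C\varepsilon^{-(2^d-1)} .$$
Substitution in (4.6) proves the two bounds in statement 2.

For statement 3, index rows and columns by $0,\dots,m-1$ and impose the $m$ constraints
$$\operatorname{tr}X=1,\qquad X_{m-1,m-1}=0,\qquad X_{ii}=\operatorname{Re}X_{0,i+1}\quad(1\le i\le m-2). \tag{4.7}$$
One feature is the identity. By adding multiples of it to the others and rescaling, we can arrange that $F_j\succ0$ and $\sum_jF_j\preceq I$, so quantum iterative scaling applies. Descending induction on $i$ shows that the only feasible matrix has $X_{00}=1$ and all other entries zero.

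Let $\log q_0$ have ones in positions $(0,1)$ and $(1,0)$, and zeros elsewhere. For small $\xi>0$ put
$$x=(1,\xi,\xi^2,\xi^4,\dots,\xi^{2^{m-2}}),\qquad X=xx^{\mathsf T}/|x|^2 .$$
This matrix satisfies every constraint except the second, which it violates by at most $\xi^{2^{m-1}}$. It has rank one and trace one, so $D_\phi(X,q_0)=D_\star-2\xi/|x|^2$. Hence $\omega(s)\ge cs^{2^{1-m}}$. Lemma 4.6 gives the matching upper bound, since $d\le m-1$. Thus $\omega(s)\sim cs^\gamma$ with $\gamma=2^{1-m}$, and Proposition 3.1(2) gives $E_t\sim Ct^{-1/(2^m-1)}$. □

The case $m=2$ shows that the exponent $\frac13$ is attained.

Logarithmic factors also occur, even for plain maximum entropy. Take (4.7) with $m=3$ and $q_0=I$. The matrices
$$\begin{pmatrix}1-\xi-2\xi^2&0&\xi\\0&\xi&0\\ \xi&0&2\xi^2\end{pmatrix}$$
have residual $O(\xi^2)$ and entropy at least $\xi\log(1/\xi)$. Conversely, by (4.5), the two small eigenvalues of the relaxed minimizer are $O(\sqrt s)$, while the largest contributes at least $-1$ to $\phi$. Thus $\omega(s)\asymp\sqrt s\log(1/s)$, and
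$$E_t\sim C\,t^{-1/3}(\log t)^{4/3}.$$

## V. Conclusion

When a Bregman projection lies on the boundary, the progress of a regular auxiliary function algorithm is determined by the sensitivity of the primal problem to its constraints. Proposition 3.1 gives the rate with its constant, together with the limiting direction of the parameters, and it applies equally to gradient descent on smooth tame convex functions.

For separable distances, the order of convergence depends only on the steepness of $\phi$ at the solution. For density matrices the geometry of the constraints also enters. The classical rate $1/t$ holds exactly for the problems that split. Every other problem with a singular, nonzero solution needs at least of order $\varepsilon^{-3}$ iterations to reach error $\varepsilon$, and the worst need of order $\varepsilon^{-(2^m-1)}$.

Our analysis requires a positive definite limiting curvature. It does not cover updates that select one feature at a time, or the update (4.1) when some feature is supported entirely on boundary coordinates of $q_\star$. Whether those algorithms obey a law of the same generality remains open.
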